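# A Subexponential Time–Noise Tradeoff for Nearly Orthogonally Decomposable Symmetric Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a symmetric tensor of fixed order $p\ge3$ and dimension $n$ that lies within operator-norm distance $\varepsilon$ of a symmetric orthogonally decomposable (SOD) tensor with nonzero weights $\lambda_i$. For each $1\le t\le n$, we give a randomized algorithm that, given $\varepsilon$ and the rank, recovers every component with error $O(\varepsilon/|\lambda_i|)$ whenever $\varepsilon\le c\,(t/n)^{(p-2)/4}\min_i|\lambda_i|$. It uses $\exp(O(t\log^2(6n/t)))$ real arithmetic operations, together with a refinement stage that solves convex programs of polynomial size. Up to logarithmic factors in the exponent, this is the tradeoff known, and conjectured to be optimal, for a single component in independent Gaussian noise. Here the noise is arbitrary and may depend on the components. The main step computes a globally optimal rank-one approximation of such a tensor to any prescribed accuracy.

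## 1. Introduction

A symmetric matrix can be diagonalized by repeatedly subtracting its best rank-one approximation. This procedure, called *successive rank-one approximation* (SROA), also decomposes any SOD tensor $\mathcal T=\sum_i\lambda_iv_i^{\otimes p}$, where the $v_i$ are orthonormal [19].

Mu, Hsu and Goldfarb [13] proved that SROA is stable. It approximately recovers the components from $\widehat{\mathcal T}=\mathcal T+\mathcal E$ whenever the relative noise $\tau=\|\mathcal E\|/\min_i|\lambda_i|$ is at most $c\,n^{-1/(p-1)}$. Their theorem assumes that each rank-one problem is solved globally, which is NP-hard for general tensors [9]. They suggested that more computation should buy more tolerance to noise, and they proposed looking for solvers that exploit the nearly SOD structure. This paper gives such a solver and bounds its cost at every small noise level.

**Arbitrary noise.** For $p=3$, the robust power method of [1] tolerates $\tau=O(1/n)$ in polynomial time. The algorithms of [3, 11, 17] tolerate noise of constant size in stronger norms, namely a sum-of-squares norm or the norm of an unfolding. These norms can exceed the operator norm by a power of $n$.

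With time $n^{O(t)}$, the operator norm of a general tensor can be approximated within a factor $O((n/t)^{(p-2)/2})$ [4]. Random restarts lead to the same exponent (Section 2.1). Dimension-free perturbation bounds are known [2, 14], but they do not remove the hard optimization step. A recent preprint [20] uses sum-of-squares to decompose tensors beyond the spectral threshold. We have not compared its guarantees with ours in detail, and we claim no priority at the polynomial and quasi-polynomial end of our range.

**Gaussian noise.** More is known for tensor PCA, where $\mathcal T$ has rank one and $\mathcal E$ is an independent Gaussian tensor. There, time $n^{O(t)}$ suffices for $\tau\approx(t/n)^{(p-2)/4}$, up to logarithmic factors [5, 7, 16, 18]; see [8] for the polynomial-time case. Low-degree calculations suggest that this exponent is optimal [10]. The analyses of these algorithms rely on cancellation among independent entries.

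**Our results.** We obtain the same tradeoff, up to logarithmic factors, without any randomness in the noise. For fixed $p\ge3$ and any $\tau$ below a constant depending on $p$, a nearly SOD tensor can be decomposed with

$$
\exp\Big(O\big((1+n\,\tau^{4/(p-2)})\log^2(1/\tau)\big)\Big)\tag{1.1}
$$

real arithmetic operations, plus a refinement stage of polynomial size (Theorem 3.1 and Corollary 3.4). The algorithm is randomized, and it is given the rank and upper bounds on $\|\mathcal E\|$ and $\tau$. No gap between the weights is required, and their ratios are unrestricted.

Random restarts give $n\tau^{2/(p-2)}$ in place of $n\tau^{4/(p-2)}$. For example, take $p=4$ at the noise level of [13]. The logarithm of the running time falls from about $n^{2/3}$ to $O(n^{1/3}\log^2n)$.

Several ingredients are borrowed:

- Building matrices from tensor networks follows [12].
- Working in a symmetric power follows [7, 18].
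- Spectral truncation before a random contraction comes from [17], which builds on [11].
- Rounding with products of Gaussian linear forms is related to [3].

The new ingredient is a long chain of copies of $\widehat{\mathcal T}$ in which the true component occupies every other open slot. The noise in this chain is controlled by $\|\mathcal E\|$ alone.

**A motivating example.** In the topic model of [1, 13], the tensor $\widehat{\mathcal T}$ is an empirical moment tensor after whitening. Its error has dependent entries, depends on the topics, and includes any misspecification of the model. Guarantees for independent Gaussian noise do not apply to it. Ours applies once an operator-norm bound is available.

**Notation.** We identify a tensor $\mathcal A$ of order $p$ with its multilinear form. We write $\mathcal Ax^{\otimes p}=\mathcal A(x,\dots,x)$, and $\mathcal Ax^{\otimes p-1}$ for the vector obtained by leaving one slot open. The Frobenius norm is $\|\mathcal A\|_F$. The operator norm $\|\mathcal A\|$ is the maximum of $|\mathcal A(x_1,\dots,x_p)|$ over real unit vectors. For symmetric $\mathcal A$, it equals $\max_{\|x\|=1}|\mathcal Ax^{\otimes p}|$. Logarithms are natural unless a base is shown. The constants $c,C$, and those in $O(\cdot)$, depend only on $p$.

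**Setting.** Throughout, $p\ge3$ may be odd or even, and

$$
\widehat{\mathcal T}=\sum_{i=1}^r\lambda_iv_i^{\otimes p}+\mathcal E,\qquad \|\mathcal E\|\le\varepsilon .\tag{1.2}
$$

Here $v_1,\dots,v_r\in\mathbb R^n$ are orthonormal, the $\lambda_i$ are nonzero, $\mathcal E$ is symmetric, and $\varepsilon>0$. Put $\lambda_{\max}=\max_i|\lambda_i|$ and $\lambda_{\min}=\min_i|\lambda_i|$. The pairs $(\lambda_i,v_i)$ and $((-1)^p\lambda_i,-v_i)$ describe the same component, and error bounds refer to a suitable choice between them.

A pair of integers $(t,k)$ is *admissible* if $1\le t\le n$ and $1\le k\le\log(6n/t)$. For such a pair, set

$$
\tau(t,k)=(t/n)^{\frac{p-2}{4}+\frac1{2k}} .
$$

We count operations on real numbers. A square root or a Gaussian sample costs one operation, and a symmetric eigendecomposition of size $d$ costs $d^{O(1)}$. The convex programs of Section 3 are assumed to be solved exactly and are counted separately.

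**Organization.** Section 2 solves one rank-one approximation problem. Section 3 recovers all components. The appendices prove two lemmas from Section 2.

## 2. Rank-One Approximation

A best rank-one approximation of $\widehat{\mathcal T}$ is obtained by maximizing $|\widehat{\mathcal T}x^{\otimes p}|$ over the unit sphere.

### 2.1. Review of Random Restarts

This subsection is only for comparison. Suppose $\widehat{\mathcal T}=v^{\otimes p}+\mathcal E$. Filling $p-2$ slots with a unit vector $u$ leaves the matrix $\langle u,v\rangle^{p-2}vv^\top$ plus an error of norm at most $\varepsilon$. Matrix perturbation theory locates $v$ when $\varepsilon\ll|\langle u,v\rangle|^{p-2}$.

Among $e^t$ random choices of $u$, the largest correlation with $v$ is of order $\sqrt{t/n}$. This gives tolerance $(t/n)^{(p-2)/2}$. Our aim is to halve the exponent.

### 2.2. Single Rank-One Approximation

**Theorem 2.1.** *For each $p\ge3$ there are $c,C>0$ with the following property. Let $\widehat{\mathcal T}$ satisfy (1.2), let $(t,k)$ be admissible, and let $0<\eta<1$. Suppose that*

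$$\varepsilon\le c\,\lambda_{\max}\,\tau(t,k).$$

*Then, with probability at least $1-e^{-n}$, Algorithm 1 below returns a unit vector $\hat x$ with*

$$|\widehat{\mathcal T}\hat x^{\otimes p}|\ge(1-\eta)\|\widehat{\mathcal T}\|.$$

*It uses at most $(6n/t)^{Ckt}\log(2/\eta)$ operations.*

To describe the algorithm, put

$$\rho=\sqrt{6n/t},\qquad \ell=2700\,t,\qquad m=6k+1 .$$

Let $\mathbb S$ be the space of symmetric tensors of order $\ell$ on $\mathbb R^n$. Let $\{H_\alpha\}$ be its orthonormal basis of normalized symmetrized monomials. Its dimension $D$ satisfies

$$
n\le D=\binom{n+\ell-1}{\ell}\le\big(e(1+n/\ell)\big)^\ell\le\rho^{2\ell}.\tag{2.1}
$$

**The chain.** Place a copy of $\widehat{\mathcal T}$ at each vertex of the path $1,\dots,m$, and contract one pair of indices along each edge. The two end vertices each keep $p-1$ open slots, and every other vertex keeps $p-2$. The result is a multilinear form $F(x_1,\dots,x_L)$ with $L=m(p-2)+2$ slots.

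Mark one open slot of the middle vertex $3k+1$. List the unmarked slots from left to right along the path, and call them *row* and *column* slots alternately. Let $a$ and $b$ be the numbers of row and column slots.

**The matrices.** Restricting $F^{\otimes\ell}$ to symmetric tensors gives an $L$-linear form $\mathcal S$ on $\mathbb S$, with

$$
\mathcal S(x_1^{\otimes\ell},\dots,x_L^{\otimes\ell})=F(x_1,\dots,x_L)^\ell .\tag{2.2}
$$

Insert $H_\alpha$ in the marked slot and unfold along the row and column slots. This gives a $D^a\times D^b$ matrix $S_\alpha$. Define symmetric matrices of size $d=D^a+D^b$ by

$$
M_\alpha=\begin{pmatrix}0&S_\alpha\\S_\alpha^\top&0\end{pmatrix},\qquad G=\sum_\alpha M_\alpha^2 .
$$

Let $q$ be the least even integer with $\ell q\ge900\log_2d$, and put $N=\ell q$. For each eigenvalue $\gamma$ of $G$, let $\Pi_\gamma$ be the spectral projector of $G$ onto $[0,\gamma]$. Define a tensor of order $N$ on $\mathbb R^n$ by

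$$
\Psi_\gamma=\sum_{\alpha_1,\dots,\alpha_q}\operatorname{tr}\Big(\prod_{j=1}^q\Pi_\gamma M_{\alpha_j}\Pi_\gamma\Big)\,H_{\alpha_1}\otimes\dots\otimes H_{\alpha_q}.\tag{2.3}
$$

This tensor is never stored. Its contractions are computed as traces of matrix products.

> **Algorithm 1 (rank-one approximation).** Input: $\widehat{\mathcal T},t,k,\eta$.
>
> 1. Form the matrices $M_\alpha$ and diagonalize $G$.
> 2. For each eigenvalue $\gamma$ and each $i\in\{1,\dots,N\}$, repeat the following $n\cdot225^N$ times. Fill all slots of $\Psi_\gamma$ except slot $i$ with independent standard real Gaussian vectors. If the resulting vector is nonzero, normalize it and add it to a list.
> 3. From each listed vector, run $\lceil3\log(p/\eta)\rceil$ steps of the power iteration $x\mapsto\widehat{\mathcal T}x^{\otimes p-1}/\|\widehat{\mathcal T}x^{\otimes p-1}\|$. Discard any run that meets a zero denominator.
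> 4. Return the final iterate with the largest $|\widehat{\mathcal T}x^{\otimes p}|$, or any unit vector if there is none.

The analysis follows one component of nearly maximal weight. After dividing by that weight, the input has the form

$$
\widehat{\mathcal T}=v^{\otimes p}+\mathcal R+\mathcal E,\qquad \mathcal R=\sum_i\mu_iu_i^{\otimes p},\qquad|\mu_i|\le1.1,\tag{2.4}
$$

where $v,u_1,u_2,\dots$ are orthonormal. Put

$$
y=v^{\otimes\ell},\qquad Y=\tfrac1{\sqrt2}\big(y^{\otimes a},\,y^{\otimes b}\big),\qquad M(y)=\sum_\alpha\langle y,H_\alpha\rangle M_\alpha .
$$

Both $y$ and $Y$ are unit vectors. The next lemma is the central estimate.

**Lemma 2.2.** *Assume (2.4), and suppose that*

$$
\xi:=2^{p/2}\,\|\mathcal E\|\,\rho^{(p-2)/2}\le10^{-6}\rho^{-1/k}.\tag{2.5}
$$

*Then, with $\beta=(1-10^{-4})^\ell$ and $B=(1+10^{-4})^\ell$,*

$$Y^\top M(y)Y\ge\beta,\qquad Y^\top GY\le B^2 .$$

The proof is in Appendix A.

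*Remark 1.* The lemma gives no bound on $\|G\|$. It concerns only the direction $Y$, in which half of the slots contain $v$. Each remaining slot costs at most a factor $\rho$, so a noisy vertex costs about $\|\mathcal E\|\rho^{(p-2)/2}$ on average. This is the source of the exponent $(p-2)/4$.

Truncation turns the estimate in one direction into a bound on a whole tensor.

**Lemma 2.3.** *Under the assumptions of Lemma 2.2, some eigenvalue $\gamma$ of $G$ satisfies*

$$\Psi_\gamma v^{\otimes N}\ge2^{-N/300}\,\|\Psi_\gamma\|_F>0 .$$

*Proof.* Let $\Lambda=4B^2/\beta$, and let $\Pi$ be the spectral projector of $G$ onto $[0,\Lambda^2]$. Lemma 2.2 gives $\|Y-\Pi Y\|\le B/\Lambda$.

By Cauchy–Schwarz, $M(y)^2\preceq G$. Since $\Pi$ commutes with $G$, both $\|M(y)Y\|$ and $\|M(y)\Pi Y\|$ are at most $B$. Hence

$$
(\Pi Y)^\top M(y)\Pi Y=Y^\top M(y)Y-(Y-\Pi Y)^\top M(y)(Y+\Pi Y)\ge\beta-\frac{2B^2}{\Lambda}=\frac\beta2 .
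$$

In particular $\Pi\ne0$, so $\Pi=\Pi_\gamma$ for some eigenvalue $\gamma$. The matrix $\Pi M(y)\Pi$ is symmetric and $q$ is even. Therefore

$$\Psi_\gamma v^{\otimes N}=\operatorname{tr}\big((\Pi M(y)\Pi)^q\big)\ge(\beta/2)^q .$$

Write $\bar M_\alpha=\Pi M_\alpha\Pi$. Then $\sum_\alpha\bar M_\alpha^2\preceq\Pi G\Pi\preceq\Lambda^2I$. Using $(\operatorname{tr}A)^2\le d\|A\|_F^2$ and summing over one index at a time, we get

$$
\|\Psi_\gamma\|_F^2\le d\sum_{\alpha_1,\dots,\alpha_q}\|\bar M_{\alpha_1}\cdots\bar M_{\alpha_q}\|_F^2\le d^2\Lambda^{2q}.
$$

Consequently,

$$
\left(\frac{\Psi_\gamma v^{\otimes N}}{\|\Psi_\gamma\|_F}\right)^{1/N}\ge\left(\frac{1-10^{-4}}{1+10^{-4}}\right)^2\,8^{-1/\ell}\,d^{-1/N}.
$$

Each of the three factors is at least $2^{-1/900}$, by the choices of $\ell$ and $N$. ∎

Call a nonzero vector $w$ *close to $v$* if $\|w-\langle w,v\rangle v\|\le\frac14|\langle w,v\rangle|$.

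**Lemma 2.4.** *Let $\Psi\neq0$ be a real tensor of order $N$, and let $v$ be a unit vector with $|\Psi v^{\otimes N}|\ge2^{-N/300}\|\Psi\|_F$. There is a slot $i$ such that filling all other slots with independent standard Gaussian vectors gives a vector close to $v$ with probability at least $225^{-N}$.*

The proof is in Appendix B. We also need an observation from [13], stated here for approximate maximizers and either parity of $p$.

**Lemma 2.5.** *Assume (1.2). If a unit vector $x$ satisfies $|\widehat{\mathcal T}x^{\otimes p}|\ge(1-\eta)\|\widehat{\mathcal T}\|$ with $0\le\eta<1$, then some $j$ satisfies*

$$|\lambda_j|\,|\langle x,v_j\rangle|\ge(1-\eta)\lambda_{\max}-2\varepsilon .$$

*Proof.* We have $\|\widehat{\mathcal T}\|\ge\lambda_{\max}-\varepsilon$. Since $p\ge3$ and $\sum_j\langle x,v_j\rangle^2\le1$, we also have $|\widehat{\mathcal T}x^{\otimes p}|\le\max_j|\lambda_j\langle x,v_j\rangle|+\varepsilon$. Combining the two bounds proves the claim. ∎

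*Proof of Theorem 2.1.* Fix a global maximizer $x^*$ of $|\widehat{\mathcal T}x^{\otimes p}|$ on the sphere. Apply Lemma 2.5 with $\eta=0$. For small $c$, it gives an index $j$ such that $|\lambda_j|\ge\lambda_{\max}/1.1$ and $x^*$ is close to $v:=v_j$.

Multiplying the input by a nonzero scalar changes the listed vectors and their iterates only by signs. We may therefore divide by $\lambda_j$ and assume (2.4), with

$$\|\mathcal E\|\le1.1\,c\,\tau(t,k)\le1.1\cdot6^{p/4}c\,\rho^{-(p-2)/2-1/k}.$$

Thus (2.5) holds for small $c$. By Lemmas 2.3 and 2.4, the list contains a vector close to $v$ with probability at least $1-e^{-n}$.

*Convergence.* The vectors close to $v$ are the nonzero multiples of $v+z$, where $z\perp v$ and $\|z\|\le1/4$. In the coordinate $z$, a power step is

$$
\phi(z)=\frac{\mathcal Rz^{\otimes p-1}+(I-vv^\top)h(z)}{1+\langle v,h(z)\rangle},\qquad h(z)=\mathcal E(v+z)^{\otimes p-1}.
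$$

We have $\|\mathcal R\|\le1.1$. On the ball $\|z\|\le1/4$, the map $z\mapsto\mathcal Rz^{\otimes p-1}$ therefore has norm at most $1.1/16$ and Lipschitz constant at most $1.1(p-1)4^{2-p}\le0.55$. The norm and Lipschitz constant of $h$ are at most $p2^p\|\mathcal E\|$. For small $c$, it follows that $\phi$ maps the ball into itself with Lipschitz constant at most $2/3$.

First-order optimality makes $\widehat{\mathcal T}(x^*)^{\otimes p-1}$ a nonzero multiple of $x^*$. So $x^*$ represents the unique fixed point of $\phi$. The map $z\mapsto(v+z)/\|v+z\|$ is $1$-Lipschitz, and hence Step 3 produces a vector within $\eta/p$ of $\pm x^*$. The objective is $p\|\widehat{\mathcal T}\|$-Lipschitz on the unit ball, which gives the approximation guarantee.

*Cost.* The entries of $\mathcal S$ are rescaled coefficients of the polynomial $F^\ell$. Each of $F,F^2,\dots,F^\ell$ has at most $D^L$ coefficients. Step 1 therefore costs $\ell D^{O(L)}$ operations.

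To evaluate (2.3) on $N$ vectors, divide them into $q$ consecutive groups of size $\ell$. For each group, expand the product of the corresponding linear forms. This gives the coordinates of its symmetrization in the basis $\{H_\alpha\}$. Form the resulting $q$ linear combinations of the matrices $\Pi_\gamma M_\alpha\Pi_\gamma$, and take the trace of their product. A contraction with one open slot takes $n$ such evaluations.

There are at most $d$ choices of $\gamma$. By (2.1), both $\log d$ and $N$ are $O(kt\log\rho)$. The total cost is $\rho^{O(kt)}\log(2/\eta)$. ∎

## 3. Full Decomposition Analysis

Theorem 2.1 permits noise of constant relative size. The deflation analysis of [13] does not cover that range, so we modify the subtraction step.

Before subtracting the estimates found so far, we move them slightly so that together they form a matrix of norm at most one. This bounds the residual noise independently of the number of subtracted terms. We then refine each new estimate against the original tensor. The refinement uses near-orthogonality constraints as in [14], with a separate width for each component.

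> **Algorithm 2 (full decomposition).** Input: $\widehat{\mathcal T},r,\varepsilon,t,k$. For $i=0,\dots,r-1$:
>
> 1. Put $\delta_j=4\varepsilon/|\hat\lambda_j|$ for $j\le i$. Find a matrix $U=[u_1,\dots,u_i]$ with $\|U\|\le1$ and $\|u_j-\hat v_j\|\le\delta_j$ for all $j\le i$.
> 2. Apply Algorithm 1 to $\widehat{\mathcal T}_i=\widehat{\mathcal T}-\sum_{j\le i}\hat\lambda_ju_j^{\otimes p}$ with $\eta=1/(1600p^2)$. Call the output $x$.
> 3. Let $P$ be the Euclidean projection onto $\{z:|\langle z,\hat v_j\rangle|\le\delta_j\text{ for all }j\le i\}$. Repeat $\lceil\log_2(\|\widehat{\mathcal T}\|_F/\varepsilon)\rceil$ times: set $z=P(x)$, and then $x=\widehat{\mathcal T}z^{\otimes p-1}/\|\widehat{\mathcal T}z^{\otimes p-1}\|$.
> 4. Set $\hat v_{i+1}=x$ and $\hat\lambda_{i+1}=\widehat{\mathcal T}z^{\otimes p}/\|z\|^p$, where $z=P(x)$.

**Theorem 3.1.** *For each $p\ge3$ there are $c,C>0$ with the following property. Let $\widehat{\mathcal T}$ satisfy (1.2), let $(t,k)$ be admissible, and suppose that*

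$$\varepsilon\le c\,\lambda_{\min}\,\tau(t,k).$$

*With probability at least $1-re^{-n}$, there is a permutation $\pi$ for which the output of Algorithm 2 satisfies*

$$
|\hat\lambda_j-\lambda_{\pi(j)}|\le2\varepsilon,\qquad\|\hat v_j-v_{\pi(j)}\|\le\frac{3\varepsilon}{|\lambda_{\pi(j)}|}\qquad(1\le j\le r).\tag{3.1}
$$

*The calls to Algorithm 1 use at most $(6n/t)^{Ckt}$ operations in total. The remaining work consists of $O(r\log(\|\widehat{\mathcal T}\|_F/\varepsilon))$ convex programs and tensor operations, each of size polynomial in $n$.*

### 3.1. Deflation Analysis

In this subsection, assume that (3.1) holds for $j\le i$, with $\pi(j)=j$. Assume also that $\varepsilon/\lambda_{\min}$ is sufficiently small in terms of $p$. Then

$$
3\varepsilon/|\lambda_j|\le\delta_j\le5\varepsilon/|\lambda_j|\qquad(j\le i).\tag{3.2}
$$

**Lemma 3.2.** *The convex problem in Step 1 is feasible, and every solution satisfies*

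$$\Big\|\widehat{\mathcal T}_i-\sum_{j>i}\lambda_jv_j^{\otimes p}\Big\|\le(16p+3)\varepsilon .$$

*Proof.* By (3.2), the matrix $[v_1,\dots,v_i]$ is feasible. Every solution has $\|u_j-v_j\|\le8\varepsilon/|\lambda_j|$.

Fix a unit vector $x$, and put $a_j=\langle x,v_j\rangle$ and $b_j=\langle x,u_j\rangle$. Both $\sum_ja_j^2$ and $\sum_jb_j^2$ are at most one. Since $p\ge3$, we have $|a_j^p-b_j^p|\le p|a_j-b_j|(a_j^2+b_j^2)$. Therefore

$$
\Big|\sum_{j\le i}(\lambda_ja_j^p-\hat\lambda_jb_j^p)\Big|\le8p\varepsilon\sum_{j\le i}(a_j^2+b_j^2)+2\varepsilon\sum_{j\le i}b_j^2\le(16p+2)\varepsilon .
$$

Adding $\mathcal E$ completes the proof. ∎

**Lemma 3.3.** *Let $l>i$ satisfy $\max_{j>i}|\lambda_j|\le1.01|\lambda_l|$. Let $x$ be a unit vector with $\theta:=\|x-v_l\|\le1/(20p)$, and put $z=P(x)$. Then the next iterate $x'$ of Step 3 satisfies*

$$
\min_\pm\|x'\pm v_l\|\le\frac\theta{20}+\frac{2.2\,\varepsilon}{|\lambda_l|}.\tag{3.3}
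$$

*Moreover,*

$$
\big|\widehat{\mathcal T}z^{\otimes p}/\|z\|^p-\lambda_l\big|\le\varepsilon+(p+1)|\lambda_l|\theta^2 .\tag{3.4}
$$

*Proof.* The set onto which $P$ projects contains $0$. By (3.1) and (3.2), it also contains $v_l$. Hence $\|z\|\le1$ and $\|z-v_l\|\le\theta$. Write $z_j=\langle z,v_j\rangle$, so that $\sum_{j\ne l}z_j^2\le\theta^2$.

For $j\le i$, we have $|z_j|\le\delta_j+\|\hat v_j-v_j\|\le8\varepsilon/|\lambda_j|$. For $j>i$ with $j\ne l$, we have $|z_j|\le\theta\le1/60$. In both cases,

$$
|\lambda_jz_j|\le|\lambda_l|/50 .\tag{3.5}
$$

Also, $z_l^{p-1}\ge z_l^p\ge1-p\theta\ge0.95$. It follows that

$$
\widehat{\mathcal T}z^{\otimes p-1}=\lambda_lz_l^{p-1}(v_l+w),\qquad\|w\|\le\frac{\theta/50+\varepsilon/|\lambda_l|}{0.95}.
$$

The normalization of $v_l+w$ is within $2\|w\|$ of $v_l$. This proves (3.3).

The angle between $z$ and $v_l$ is acute and has sine at most $\theta$. Thus $1-p\theta^2\le(z_l/\|z\|)^p\le1$. By (3.5), we have $\sum_{j\ne l}|\lambda_j||z_j|^p\le|\lambda_l|\theta^2/50$. Together with $\|z\|^p\ge0.95$, these bounds give (3.4). ∎

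### 3.2. Proof of Main Theorem

*Proof of Theorem 3.1.* We use induction on $i$, starting from the empty case $i=0$. Suppose that (3.1) holds for the first $i$ outputs, and renumber so that $\pi(j)=j$ for these outputs. Put $\lambda^*=\max_{j>i}|\lambda_j|$.

By Lemma 3.2, the tensor $\widehat{\mathcal T}_i$ has the form (1.2), with largest weight $\lambda^*\ge\lambda_{\min}$ and noise at most $(16p+3)\varepsilon$. For small $c$, Theorem 2.1 applies to it. The conditional probability that Step 2 fails is therefore at most $e^{-n}$.

Suppose that Step 2 succeeds. Decrease $c$ so that $2(16p+3)\varepsilon\le\eta\lambda_{\min}$. Lemma 2.5 gives an index $l>i$ with

$$|\lambda_l|\,|\langle x,v_l\rangle|\ge(1-2\eta)\lambda^* .$$

Hence $\lambda^*\le1.01|\lambda_l|$ and $\min_\pm\|x\pm v_l\|\le2\sqrt\eta=1/(20p)$.

Apply Lemma 3.3 at each repetition of Step 3, choosing the sign of $v_l$ as needed. For small $c$, inequality (3.3) keeps the distance at most $1/(20p)$. After $J$ repetitions, the distance is at most

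$$\frac{20^{-J}}{20p}+\frac{2.4\,\varepsilon}{|\lambda_l|}.$$

Since $\|\widehat{\mathcal T}\|_F\ge|\lambda_l|/2$, the prescribed number of repetitions makes this at most $3\varepsilon/|\lambda_l|$. Now (3.4) gives

$$|\hat\lambda_{i+1}-\lambda_l|\le\varepsilon+9(p+1)\varepsilon^2/|\lambda_l|\le2\varepsilon .$$

This completes the induction. A union bound gives the success probability. By (2.1), the factor $r\le n$ in the cost is absorbed into $C$. ∎

### 3.3. The Tradeoff between Time and Noise

**Corollary 3.4.** *Assume (1.2) and $n\ge2$. In each case below, a suitable admissible pair makes Algorithm 2 achieve (3.1) with probability at least $1-re^{-n}$. The stated cost is that of the calls to Algorithm 1. The remaining work is as in Theorem 3.1.*

1. *If $t\in\{1,\dots,n\}$ and $\varepsilon\le c\lambda_{\min}(t/n)^{(p-2)/4}$, the cost is $\exp(O(t\log^2(6n/t)))$.*
2. *If $\varepsilon\le\tau\lambda_{\min}$ with $0<\tau\le c$, the cost is bounded by (1.1).*
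3. *If $0<\delta\le1$ and $\varepsilon\le c\lambda_{\min}n^{-(p-2)/4-\delta}$, the cost is $n^{O(1/\delta)}$.*

*Proof.* For part 1, take $k=\lfloor\log(6n/t)\rfloor$, so that $(t/n)^{1/(2k)}\ge1/e$. For part 2, we may assume $c\le1/2$ and apply part 1 with $t=\lceil n(\tau/c)^{4/(p-2)}\rceil$. For part 3, take $t=1$ and $k=\min\{\lceil1/(2\delta)\rceil,\lfloor\log6n\rfloor\}$, so that $n^{-1/(2k)}\ge n^{-\delta}/e$. ∎

At the noise level $\tau=c\,n^{-1/(p-1)}$ of [13], the cost is polynomial for $p=3$. For $p\ge4$, it is

$$\exp\Big(O\big(n^{1-\frac4{(p-1)(p-2)}}\log^2n\big)\Big).$$

*Remark 2.* Our setting includes tensor PCA. In that model, the degree-$t$ likelihood ratio stays bounded once the relative noise exceeds a constant multiple of $(t/n)^{(p-2)/4}$ [10]. Replacing $(p-2)/4$ in part 1 by a smaller constant would therefore beat the tradeoff conjectured to be optimal for Gaussian noise. This is evidence of optimality and not a proof. We prove no computational lower bound.

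## 4. Conclusion

For nearly SOD tensors of fixed order, a bound on the operator norm of the noise suffices to reach the time–noise tradeoff known for Gaussian tensor PCA, up to logarithmic factors in the exponent. Within that time, one can solve the rank-one approximation problem globally and recover every component. The error bounds do not depend on the dimension or on the other weights.

The constants are far too large for practical use, and we have not analyzed finite-precision arithmetic. The length of the chain also costs an extra logarithm in the exponent. We do not know whether $n^{O(t)}$ operations suffice at relative noise $c\,(t/n)^{(p-2)/4}$.

## Appendix A. Proof of Lemma 2.2

**Step 1: A Gaussian formula.** Let $g=(\ell!)^{-1/(2\ell)}\tilde g$, where $\tilde g$ has $n$ independent standard complex Gaussian entries. Wick's formula shows that $\mathbb E\,g^{\otimes\ell}(g^{\otimes\ell})^*$ is the projector onto the symmetric tensors.

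For a random scalar or vector $X$, write $\|X\|_{2\ell}=(\mathbb E\|X\|^{2\ell})^{1/(2\ell)}$. Then

$$
\|w^\top g\|_{2\ell}=\|w\|\quad(w\in\mathbb C^n),\qquad\|g\|_{2\ell}=D^{1/(2\ell)}\le\rho .\tag{A.1}
$$

Let $\Gamma$ be one of three sets of slots: the empty set, the row slots together with the marked slot, or the column slots together with the marked slot. Let $F_\Gamma$ be the value of $F$ with independent copies of $g$ in the slots of $\Gamma$ and with $v$ in all other slots.

For the three choices respectively, (2.2) and Wick's formula give

$$
F_\Gamma^{\,\ell}=Y^\top M(y)Y,\qquad
\mathbb E|F_\Gamma|^{2\ell}=\sum_\alpha\|S_\alpha y^{\otimes b}\|^2,\qquad
\mathbb E|F_\Gamma|^{2\ell}=\sum_\alpha\|S_\alpha^\top y^{\otimes a}\|^2 .
$$

The average of the last two quantities is $Y^\top GY$.

Let $F_\Gamma^0$ be the product of the factors $v^\top g$ over the slots in $\Gamma$. It has norm $\|F_\Gamma^0\|_{2\ell}=1$, and it equals $1$ when $\Gamma$ is empty. It therefore suffices to prove, for each choice of $\Gamma$, that

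$$
\|F_\Gamma-F_\Gamma^0\|_{2\ell}\le10^{-4}.\tag{A.2}
$$

**Step 2: Expansion into runs.** Expand (2.4) at every vertex. Each term labels the vertices by $v^{\otimes p}$, $\mathcal R$ or $\mathcal E$. The term in which every label is $v^{\otimes p}$ equals $F_\Gamma^0$.

A *run* is a maximal interval of vertices labeled $\mathcal R$ or $\mathcal E$, together with its labels. A vertex labeled $v^{\otimes p}$ supplies $v$ to each neighbor and contributes a factor $v^\top g$ for each of its Gaussian slots. Each term is thus a product of such factors and of one scalar $Z_\omega$ for each run $\omega$. All these factors are independent, so the term has norm $\prod_\omega\|Z_\omega\|_{2\ell}$.

A labeling is determined by its set of runs. The triangle inequality gives

$$
\|F_\Gamma-F_\Gamma^0\|_{2\ell}\le\prod_\omega\big(1+\|Z_\omega\|_{2\ell}\big)-1\le e^W-1,\qquad W=\sum_\omega\|Z_\omega\|_{2\ell},\tag{A.3}
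$$

where $\omega$ now ranges over all possible runs.

The tensor $\mathcal R$ vanishes if any argument equals $v$. Of two consecutive unmarked slots, at least one contains $v$. Each end vertex of the path has two such slots, and so does any set of three consecutive vertices. A run with $Z_\omega\not\equiv0$ therefore has three properties:

- It begins and ends with $\mathcal E$.
- It has no three consecutive labels $\mathcal R$.
- Each of its $\mathcal R$-vertices has exactly $p-2$ open slots, all of them Gaussian.

If such a run has length $\nu$ and contains $j$ labels $\mathcal E$, then $1\le j\le\nu\le3j-2$.

**Step 3: The size of one run.** Put $\varepsilon'=2^{p/2}\|\mathcal E\|$. Splitting each argument into real and imaginary parts shows that

$$|\mathcal E(z_1,\dots,z_p)|\le\varepsilon'\prod_i\|z_i\|\qquad(z_i\in\mathbb C^n).$$

Let $f$ be the number of Gaussian slots on the $\mathcal E$-vertices of the run. We claim that

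$$
\|Z_\omega\|_{2\ell}\le1.1^{\nu-j}(\varepsilon')^j\rho^{\max(f-1,0)}.\tag{A.4}
$$

Choose an $\mathcal E$-vertex as a pivot, taking one with a Gaussian slot if $f\ge1$. Contract the run from both ends toward the pivot. At each vertex, the incoming vector $w$, if there is one, is independent of the Gaussians at that vertex.

By (A.1), an $\mathcal E$-vertex with $h$ Gaussian slots contributes a factor of at most $\varepsilon'\rho^h$. At an $\mathcal R$-vertex, the outgoing vector has squared norm

$$\sum_i\mu_i^2\,|u_i^\top w|^2\prod_{h=1}^{p-2}|u_i^\top g_h|^2 .$$

Conditionally on $w$, Minkowski's inequality and (A.1) bound the $L^\ell$ norm of this sum by $1.1^2\|w\|^2$. So an $\mathcal R$-vertex contributes a factor of at most $1.1$.

If $f\ge1$, condition at the pivot on all Gaussians but one of its own. The value of the run is a linear form in the remaining Gaussian. By the first identity in (A.1), that Gaussian costs $1$ instead of $\rho$. If $f=0$, the pivot simply contributes $\varepsilon'$. This proves (A.4).

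We now count slots. Suppose that the run contains $s_0\in\{0,1,2\}$ end vertices of the path and $s_1\in\{0,1\}$ middle vertices. Call these three vertices *special*, and put $s=s_0+s_1$.

The run has $\nu(p-2)+s_0-s_1$ unmarked slots, and they are consecutive in the alternating list. Its total number of Gaussian slots is therefore at most

$$s_1+\frac{\nu(p-2)+s_0-s_1+1}{2}=\frac{\nu(p-2)+s+1}{2}.$$

Exactly $(\nu-j)(p-2)$ of them lie on $\mathcal R$-vertices. Since $\nu\ge j$, we obtain

$$f-1\le\frac{j(p-2)+s-1}{2}.$$

The right side is nonnegative. Hence (A.4) yields

$$
\|Z_\omega\|_{2\ell}\le1.1^{\nu-j}\,\xi^j\,\rho^{(s-1)/2}.\tag{A.5}
$$

**Step 4: Summation.** Fix $j$ and the left endpoint of a run. Between consecutive labels $\mathcal E$ there are zero, one or two labels $\mathcal R$. The sum of $1.1^{\nu-j}$ over these patterns is at most $(1+1.1+1.1^2)^{j-1}\le4^{j-1}$. We distinguish three cases.

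*Runs with $s=0$.* There are at most $m$ left endpoints. Admissibility gives $m\le12\log\rho+1\le10\sqrt\rho$. By (A.5), these runs contribute at most

$$m\rho^{-1/2}\sum_{j\ge1}4^{j-1}\xi^j\le20\xi .$$

*Runs with $s=1$.* A run of length at most $3j$ that contains a special vertex has at most $9j$ possible left endpoints. These runs contribute at most

$$\sum_{j\ge1}9j\,4^{j-1}\xi^j\le36\xi .$$

*Runs with $s\ge2$.* Such a run reaches from the middle of the path to an end. Thus $\nu\ge3k+1$, and so $j\ge k+1$. We have $\rho^{(s-1)/2}\le\rho$ and $j\le2^{j-1}$. By (2.5), these runs contribute at most

$$\rho\sum_{j\ge k+1}9j\,4^{j-1}\xi^j\le18\,\xi\,\rho\,(8\xi)^k\le18\xi .$$

Altogether, $W\le74\xi\le7.4\times10^{-5}$. Substituting in (A.3) proves (A.2). ∎

## Appendix B. Proof of Lemma 2.4

Normalize so that $\|\Psi\|_F=1$, and use an orthonormal basis whose first vector is $v$. For any fixed open slot, condition on the event that each of the $N-1$ Gaussian vectors has first coordinate of absolute value in $[2,3]$. This event has probability at least $25^{-(N-1)}$.

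Under the conditioning, all coordinates remain independent and symmetric. The first coordinates have a common variance $\sigma^2\in[4,9]$, and the others have variance one. Every coordinate $X$ satisfies $\mathbb EX^4\le3(\mathbb EX^2)^2$. Expectations and probabilities over the vectors below refer to this conditional law.

For a multi-index $I\in\{1,\dots,n\}^N$, let $h(I)$ be the number of its entries different from $1$. Define a probability distribution by

$$\mu(I)=Z^{-1}\Psi_I^2\,\sigma^{-2h(I)},\qquad Z=\sum_I\Psi_I^2\,\sigma^{-2h(I)}.$$

The hypothesis gives $Z\ge\Psi_{1,\dots,1}^2\ge2^{-N/150}$. By Jensen's inequality,

$$4^{\mathbb E_\mu h}\le\mathbb E_\mu\,\sigma^{2h}=Z^{-1}\le2^{N/150}.$$

So $\mathbb E_\mu h\le N/300$, and some slot $i$ satisfies $\mu(I_i\ne1)\le1/300$.

Leave this slot open. Write the resulting vector as $w=w_1v+w_\perp$, with $w_\perp\perp v$. Independence gives

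$$
\mathbb Ew_1^2=\sigma^{2N-2}Z\,\mu(I_i=1)>0,\qquad\mathbb E\|w_\perp\|^2=\sigma^{2N}Z\,\mu(I_i\ne1).
$$

Therefore $16\,\mathbb E\|w_\perp\|^2\le\frac{144}{299}\,\mathbb Ew_1^2\le\frac12\,\mathbb Ew_1^2$.

Let $A$ be the event $w_1^2>16\|w_\perp\|^2$. On $A$, the vector $w$ is close to $v$. By Cauchy–Schwarz,

$$
\tfrac12\,\mathbb Ew_1^2\le\mathbb E\big[w_1^2-16\|w_\perp\|^2\big]\le\mathbb E\big[w_1^2\mathbf 1_A\big]\le\big(\mathbb Ew_1^4\cdot\mathbb P(A)\big)^{1/2}.
$$

We use Bonami's lemma [6], [15, §9.1]. It states that a multilinear polynomial $Q$ of degree at most $j$, in independent symmetric variables satisfying $\mathbb EX^4\le9(\mathbb EX^2)^2$, obeys $\mathbb EQ^4\le9^j(\mathbb EQ^2)^2$. Applying it to $w_1$ gives $\mathbb P(A)\ge\frac14\,9^{-(N-1)}$.

Removing the conditioning leaves a probability of at least $\frac14\,225^{-(N-1)}\ge225^{-N}$. ∎

## References

1. A. Anandkumar, R. Ge, D. Hsu, S. M. Kakade and M. Telgarsky, *Tensor decompositions for learning latent variable models*, J. Mach. Learn. Res. 15 (2014).
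2. A. Auddy and M. Yuan, *Perturbation bounds for (nearly) orthogonally decomposable tensors*, arXiv:2007.09024.
3. B. Barak, J. Kelner and D. Steurer, *Dictionary learning and tensor decomposition via the sum-of-squares method*, STOC 2015.
4. V. Bhattiprolu, M. Ghosh, V. Guruswami, E. Lee and M. Tulsiani, *Weak decoupling, polynomial folds, and approximate optimization over the sphere*, FOCS 2017.
5. V. Bhattiprolu, V. Guruswami and E. Lee, *Sum-of-squares certificates for maxima of random tensors on the sphere*, APPROX/RANDOM 2017.
6. A. Bonami, *Étude des coefficients de Fourier des fonctions de $L^p(G)$*, Ann. Inst. Fourier 20 (1970).
7. M. B. Hastings, *Classical and quantum algorithms for tensor principal component analysis*, Quantum 4 (2020).
8. S. B. Hopkins, J. Shi and D. Steurer, *Tensor principal component analysis via sum-of-squares proofs*, COLT 2015.
9. C. J. Hillar and L.-H. Lim, *Most tensor problems are NP-hard*, J. ACM 60 (2013).
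10. D. Kunisky, A. S. Wein and A. S. Bandeira, *Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio*, arXiv:1907.11636.
11. T. Ma, J. Shi and D. Steurer, *Polynomial-time tensor decompositions with sum-of-squares*, FOCS 2016; arXiv:1610.01980.
12. A. Moitra and A. S. Wein, *Spectral methods from tensor networks*, STOC 2019.
13. C. Mu, D. Hsu and D. Goldfarb, *Successive rank-one approximations for nearly orthogonally decomposable symmetric tensors*, SIAM J. Matrix Anal. Appl. 36 (2015); arXiv:1705.10404.
14. C. Mu, D. Hsu and D. Goldfarb, *Greedy approaches to symmetric orthogonal tensor decomposition*, SIAM J. Matrix Anal. Appl. 38 (2017); arXiv:1706.01169.
15. R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.
16. P. Raghavendra, S. Rao and T. Schramm, *Strongly refuting random CSPs below the spectral threshold*, STOC 2017.
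17. T. Schramm and D. Steurer, *Fast and robust tensor decomposition with applications to dictionary learning*, COLT 2017.
18. A. S. Wein, A. El Alaoui and C. Moore, *The Kikuchi hierarchy and tensor PCA*, FOCS 2019.
19. T. Zhang and G. H. Golub, *Rank-one approximation to high order tensors*, SIAM J. Matrix Anal. Appl. 23 (2001).
20. *Tensor decomposition beyond the spectral threshold*, arXiv:2612.07768 (2026).
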